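# Sparse Mixtures Can Exhaust the Memory Bound of Frank–Wolfe for Self-Dictionary Separable NMF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Fu and Wu showed that the Frank–Wolfe (FW) algorithm solves self-dictionary separable nonnegative matrix factorization, $X=WH$, with $O(KN)$ memory, where $K$ is the rank and $N$ is the number of samples. If every column of $H$ has at most $s$ nonzeros, the solution has at most $sN$ nonzeros. This work asks how far sparsity improves the memory bound. We consider noiseless data, $W$ of full column rank with condition number at most $\chi$, and ties resolved in favor of anchors. After $T$ iterations with step size $2/(t+2)$, FW stores at most $s+(18s\chi^2)^s(2+\ln T)$ nonzeros per column, independently of $K$. Our main result is a matching lower bound. For $s\ge100$, $\chi\ge s^{30}$ and $T\ge\chi^{3s}$, there are instances on which FW stores at least $\min\{K-s,\ \chi^{s/50}\ln T\}$ nonzeros in every non-anchor column. In particular, FW can use $\Omega(KN)$ memory within $\mathrm{poly}(K)$ iterations although $s=o(\log K)$ and $\chi$ is polylogarithmic in $K$. The exponential factor persists for a broad class of predetermined step sizes.

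**Index Terms:** separable NMF, Frank–Wolfe algorithm, memory complexity, lower bounds.

## I. Introduction

Nonnegative matrix factorization (NMF) writes a data matrix as $X=WH$ with nonnegative factors. It is tractable under *separability*, which says that the $K$ columns of $W$ appear among the $N$ data columns. These columns, the *anchors*, can be found greedily [2] or by convex self-dictionary regression [3], [4]. The convex approach has an $N\times N$ variable, so memory is its main obstacle.

Nguyen, Fu and Wu [1] observed that the Frank–Wolfe (FW) algorithm removes this obstacle. Under suitable conditions it selects only anchors, and its iterates have at most $KN$ nonzeros.

In many applications, however, a sample mixes only $s\ll K$ components. A document has a few topics, and a pixel contains a few materials. The matrix that FW converges to then has at most $sN$ nonzeros. Since FW adds one index per column at a time, one might expect its memory to be of order $sN$, up to conditioning. We show that this is false in the worst case.

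Earlier work does not settle the question. The standard sparsity lower bound for FW [5] uses a dense solution. The fast rates of [6], [7] for solutions on a face assume strict complementarity, which fails here because the gradient vanishes at the solution. The closest tool is the perceptron cycling theorem [8], [9], which bounds the accumulated error of greedy schemes such as herding [10]. Recent work gives quantitative forms of it [11] and studies the resulting FW convergence rates on polytopes [12], [13]. Examples with large error for time-varying targets appear in [14]. These works concern the size of the error. To our knowledge, the worst-case number of distinct vertices that FW collects for a fixed sparse target has not been determined.

**Contributions.** The results concern the noiseless algorithm of [1], with $\mathrm{rank}(W)=K$ and ties resolved in favor of anchors.

- **A Rank-Free Upper Bound.** A column has at most $s+(18s\chi^2)^s(2+\ln T)$ nonzeros after $T$ iterations (Theorem 1). The logarithm is necessary already for $s=2$ and $\chi=7$ (Proposition 1).
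- **A Matching Exponential Lower Bound.** For $s\ge100$, $\chi\ge s^{30}$ and $T\ge\chi^{3s}$, the worst case is $\chi^{\Theta(s)}\ln T$ until the anchors run out (Theorem 2). The same instance forces the exponential factor for all schedules $a/(t+a)$ with $a\ge1$ and $(t+1)^{-p}$ with $0<p\le1$, after sufficiently many iterations.
- **Tightness of $O(KN)$ for Sparse Data.** For large $K$ and $N\ge 2K$, the bound of [1] is attained up to a constant in polynomially many iterations, with $s=O(\log K/\log\log K)$ and polylogarithmic $\chi$ (Corollary 1). This example is stable under sufficiently small noise and regularization.

The constants in the lower bound are large. It limits what can be proved about the algorithm and does not describe typical data.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the $j$th unit vector, $w_j$ for the $j$th column of $W$, and $\mathrm{cond}(W)=\sigma_{\max}/\sigma_{\min}$ for the ratio of its extreme singular values.

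## II. Problem Statement

### A. Self-Dictionary Frank–Wolfe

Let $X=WH$, where $W\in\mathbb R_+^{M\times K}$ has rank $K$. The columns of $H$ are probability vectors, and each unit vector occurs among them exactly once. The algorithm of [1] minimizes $\frac12\|X-XC\|_{\rm F}^2$ over column-stochastic $C$. For a data column $x=Wh$, it starts from $c^0=0$ and iterates
$$j_t\in\arg\min_n\,[X^\top(Xc^t-x)]_n,\qquad c^{t+1}=(1-\alpha_t)c^t+\alpha_te_{j_t},\tag{1}$$
with the *standard schedule* $\alpha_t=2/(t+2)$.

The minimum in (1) is always attained at an anchor. It is attained only there under the no-tie condition of [1, Theorem 1], namely that $W^\top(Xc^t-x)$ has a unique smallest entry. We therefore identify $c^t$ with its $K$ anchor coordinates.

**Definition 1.** A *run* for $(W,h)$ is a sequence of updates (1) in which $j_0$ is any anchor and $j_t\in\arg\min_j w_j^\top W(c^t-h)$ for $t\ge1$. A schedule is *admissible* if $\alpha_0=1$, $0<\alpha_t<1$ for $t\ge1$, and $0\le 1/\alpha_{t+1}-1/\alpha_t\le1$ for all $t$.

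All schedules named in the introduction are admissible.

### B. The Memory Question

An anchor that has been selected stays in the support forever. The memory of a column is thus $|\mathrm{supp}(c^T)|$, the number of distinct anchors selected so far. Call a step *stray* if $j_t\notin\mathrm{supp}(h)$, and let $n(T)$ count the stray steps among $0,\dots,T-1$. If $h$ has at most $s$ nonzeros, then $|\mathrm{supp}(c^T)|\le s+n(T)$.

## III. A Rank-Free Memory Bound

### A. Preliminaries

Rescale the error by setting $z(t)=(1/\alpha_t-1)(c^t-h)$. Then $z(0)=0$, the entries of $z(t)$ sum to zero, and
$$j_t\in\arg\min_j w_j^\top Wz(t),\qquad z(t+1)=\beta_t\big(z(t)+e_{j_t}-h\big),\tag{2}$$
where $\beta_t=\alpha_t(1/\alpha_{t+1}-1)$. For admissible schedules, $\beta_t>0$ and $1-\alpha_t\le\beta_t\le1$.

Let $m(t)=\sum_{j\notin\mathrm{supp}(h)}z_j(t)\ge0$ be the *stray mass*. By (2), $m(t+1)/\beta_t-m(t)$ is the indicator that step $t$ is stray. Summing gives $n(T)\ge m(T)$. For the standard schedule, $\beta_t=(t+1)/(t+2)$, and we obtain
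$$n(T)=m(T)+\sum_{t=1}^T\frac{m(t)}t.\tag{3}$$

For that schedule we also use $Y_t=(t+1)Wz(t)$ and $\Lambda_t=(t+1)m(t)$. They satisfy
$$Y_{t+1}=Y_t+(t+1)(w_{j_t}-x),\qquad \Lambda_t=\sum_{\text{stray }\tau<t}(\tau+1).\tag{4}$$

### B. Warm-up: The Midpoint of Two Anchors

**Proposition 1.** *Let $W=\begin{bmatrix}1&1\\2&1\end{bmatrix}\oplus I_{K-2}$ and $h=(e_1+e_2)/2$. Then $\mathrm{cond}(W)<7$, and every run with the standard schedule satisfies*
$$|\mathrm{supp}(c^T)|\ge\min\{K-2,\ \tfrac16\ln T-1\}.$$

*Proof.* The extreme singular values are $(3\pm\sqrt5)/2$. Suppose that some anchor $j\ge3$ is still unused at time $T$, and let $y_t$ be the second coordinate of $Y_t$.

The value $w_j^\top Y_t$ equals $2y_t-\Lambda_t$ for $j=1$ and $y_t-\Lambda_t$ for $j=2$. For $j\ge3$ it is zero if $j$ is unused and positive otherwise. Hence every stray step uses a new anchor, and:

- selecting $1$ requires $y_t\le0$ and adds $(t+1)/2$ to $y$;
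- selecting $2$ requires $0\le y_t\le\Lambda_t$ and subtracts $(t+1)/2$;
- a stray step requires $y_t\ge\Lambda_t$ and subtracts $3(t+1)/2$.

In particular, $y_t\ge-3t/2$.

Fix $t\le T$, put $\Lambda=\Lambda_t$, and suppose that $t>6\Lambda+5$. By (4), none of the steps $2\Lambda,\dots,6\Lambda+5$ is stray, and $\Lambda_\tau=\Lambda$ at these times. Since $y_{2\Lambda}\ge-3\Lambda$, some step $\tau\in[2\Lambda,2\Lambda+3]$ selects $2$. Then $y_{\tau+1}<0$, the next step selects $1$, and $y_{\tau+2}=y_\tau+\frac12>0$. The pattern repeats, and after $2\Lambda+1$ pairs of steps we have $y>\Lambda$. This forces a stray step by time $6\Lambda+5$, a contradiction.

Therefore $m(t)\ge\frac{t-5}{6(t+1)}=\frac16-\frac1{t+1}$, and (3) gives the claim. ∎

### C. The General Case

**Theorem 1 (Sparse Mixtures, Upper Bound).** *Suppose that $\mathrm{cond}(W)\le\chi$ and that $h$ has at most $s$ nonzero entries, the smallest being $h_{\min}$. Let*
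$$B=\min\{(18s\chi^2)^s,\ 56s\chi^4/h_{\min}^2\}.$$
*Every run with the standard schedule satisfies, for all $T\ge1$,*
$$|\mathrm{supp}(c^T)|\le s+B(2+\ln T),\qquad \|Wc^T-x\|\le2B\sigma_{\min}/T.$$

The proof is in Appendix A. When the nonzero weights are bounded below, $B$ is polynomial in $s$ and $\chi$. Without that assumption it is exponential in $s$. The next section shows that this dependence cannot be removed.

## IV. Exponential Dependence on the Sparsity

### A. Main Result

**Theorem 2 (Sparse Mixtures, Lower Bound).** *Let $s\ge100$, $\chi\ge s^{30}$ and $K>s$. There exist $W\in\mathbb R_+^{K\times K}$ with $\mathrm{cond}(W)<\chi$ and a probability vector $h$ with at most $s$ nonzero entries, each at most $1/2$, such that every run for $(W,h)$ has the following properties.*

*(a) Under any admissible schedule, if $\alpha_{t_0}\le\chi^{-s}$ and $T\ge t_0+\chi^s$, then*
$$|\mathrm{supp}(c^T)|\ge\min\{K-s,\ \chi^{s/50}\}.$$

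*(b) Under the standard schedule, if $T\ge\chi^{3s}$, then*
$$|\mathrm{supp}(c^T)|\ge\min\{K-s,\ \chi^{s/50}\ln T\}.$$

The proof is in Appendix B. In the range of part (b), Theorem 1 gives the upper bound $\min\{K,\chi^{3s}\ln T\}$. The two bounds agree up to the constant in the exponent.

The regularized algorithm MERIT of [1] adds to the gradient in (1) a vector with entries in $[0,\lambda]$, where $\lambda$ is the regularization weight. The next result covers it for small $\lambda$.

**Corollary 1 (Tightness of $O(KN)$).** *For every sufficiently large $K$ and every $N>K$, there is a separable $X=WH$ with $\mathrm{cond}(W)\le(\ln K)^{30}$ and at most $s=O(\log K/\log\log K)$ nonzeros per column of $H$, on which algorithm (1) stores at least $(K-s)(N-K)$ nonzeros after $K^{51}$ iterations. During these iterations, the non-anchor columns satisfy the no-tie condition and have residual at least $K^{-O(1)}\sigma_{\max}$. The memory lower bound also holds for MERIT started at zero, when the noise and $\lambda$ are sufficiently small.*

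The proof is in Appendix C. The residual bound shows that a stopping rule with a suitable inverse-polynomial tolerance does not end these columns earlier.

### B. Idea of the Construction

By (3), the task is to make the stray mass exponentially large. Two *idle* anchors carry almost all the weight of $h$. The other coordinates of $z$ on $\mathrm{supp}(h)$ drift down slowly and jump when their anchors are selected, as in integrate-and-fire networks [15]. We arrange these anchors into a circuit with $L\approx s/3$ levels.

- *Clocks* produce sawtooth signals with widely separated periods.
- A *comparator* changes its output range when the sum of the clock signals falls below a threshold.
- Each *stage* is a pair of anchors that measures the peak-to-peak oscillation of its input and multiplies it by a gain $g$.

A chain of linear amplifiers would make $W$ exponentially ill-conditioned. A stage avoids this because it responds to oscillation and ignores constant input. The clocks switch the oscillation on and off in a nested pattern, so the output of each stage oscillates on the time scale of the next. The final amplitude exceeds $g^L$, while $\mathrm{cond}(W)<g^9$. The last stage attracts the anchors outside $\mathrm{supp}(h)$, and FW always prefers an unused one.

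### C. The Role of Predetermined Steps

The lower bound belongs to the algorithm and not to the factorization problem. Consider the fully corrective variant, which re-optimizes $c$ over the selected anchors after each step. The standard argument for sparse targets applies to it; see [16], [17].

Let $r=Wc-x$ and $\gamma=\max_j r^\top(Wc-w_j)$. The terms with $j\in\mathrm{supp}(c)$ vanish, so
$$\|r\|^2=\sum_jh_j\,r^\top(Wc-w_j)\le\gamma\sqrt s\,\|c-h\|\le\gamma\sqrt s\,\|r\|/\sigma_{\min}.$$
A step reduces $\|r\|^2$ by at least $\gamma^2/(2\sigma_{\max}^2)$. Thus $O(s\chi^2\log(1/\eta))$ anchors suffice to reduce the residual by a factor $\eta$. On the instances of Corollary 1, with $\eta=K^{-O(1)}$, this is polylogarithmic in $K$.

## V. Conclusion

For noiseless $s$-sparse mixtures, the factor $K$ in the memory bound of [1] can be replaced by $(s\chi)^{O(s)}\log T$ when $s\ge2$. In the parameter range of Theorem 2, this is optimal up to the constant in the exponent. Sublogarithmic sparsity and polylogarithmic conditioning therefore do not improve on $O(KN)$ in the worst case. It remains open whether the dependence on $s$ is superpolynomial when $\chi$ is a fixed constant.

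## Appendix A. Proof of Theorem 1

We need a quantitative perceptron cycling theorem. Bounds of this type are known [8], [9], [11], and the potential below is adapted from the theory of polyhedral hysteresis operators [18]. We prove the form that we use.

**Lemma 1.** *Let $0<\rho\le D$, and let $\mathcal V$ be a finite set of vectors of norm at most $D$ that spans a space of dimension $d$. Suppose that the distance from any $v\in\mathcal V$ to the span of any subset of $\mathcal V$ is either zero or at least $\rho$. Then there is a convex function $\Phi$ with*
$$\|y\|^2\le\Phi(y)\le\|y\|^2+D^2(3D/\rho)^{2d},$$
*such that $\Phi(y+\gamma v)\le\Phi(y)$ whenever $v\in\mathcal V$, $v^\top y\le0$ and $0\le\gamma\le1$.*

*Proof.* Put $\vartheta=3D/\rho$ and $r_k=D(\vartheta^k-1)$. Define
$$\Phi(y)=\max_E\,\{r_{\dim E}^2+\mathrm{dist}(y,E)^2\},$$
where $E$ ranges over the spans of subsets of $\mathcal V$, including $\{0\}$. Convexity and the two bounds are immediate.

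Let $E$, of dimension $k$, attain the maximum at $y'=y+\gamma v$. It suffices to show that $\mathrm{dist}(y,E)\ge\mathrm{dist}(y',E)$. This is clear if $v\in E$. Otherwise let $\Pi$ be the orthogonal projection onto $E$, and put $v_\perp=v-\Pi v$.

Comparing $E$ with $\{0\}$ gives $\|\Pi y'\|\le r_k$. Hence
$$v_\perp^\top y'=v^\top y'-v^\top\Pi y'\le D^2+Dr_k=D^2\vartheta^k.$$
Comparing $E$ with $E+\mathbb Rv$ gives
$$|v_\perp^\top y'|\ge\rho\sqrt{r_{k+1}^2-r_k^2}\ge\rho(r_{k+1}-r_k)\ge2D^2\vartheta^k.$$
Thus $v_\perp^\top y'<0$, and subtracting $\gamma v$ from $y'$ cannot decrease its distance to $E$. ∎

Let $\mathcal S=\mathrm{supp}(h)$, $D=\sqrt2\,\sigma_{\max}$, $\rho=\sigma_{\min}/\sqrt s$, and
$$Q=\min\{(18s\chi^2)^{s-1},\ 4\chi^2/h_{\min}^2\}\ge1.$$

**Step 1: consecutive non-stray steps.** We show that any sequence of consecutive non-stray steps before time $t$ increases $\|Y\|^2$ by at most $t^2D^2Q$.

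Take $\mathcal V=\{w_j-w_i:i,j\in\mathcal S\}$, whose span has dimension at most $s-1$. A subset of $\mathcal V$ defines a graph on $\mathcal S$. If $i$ and $j$ are connected, then $w_j-w_i$ lies in the span of the subset. Otherwise, its difference from any point of that span is $Wu$, where $u$ sums to one over the component of $j$. Then $\|Wu\|\ge\rho$, so Lemma 1 applies.

A non-stray step adds $\gamma\sum_ih_i(w_j-w_i)$ to $Y/t$, where $0<\gamma\le1$ and $(w_j-w_i)^\top Y\le0$ for every $i$. By convexity, $\Phi(Y/t)$ does not increase. This proves the claim for the first term in $Q$.

For the second term we follow [19]. Let $y$ be the projection of $Y/t$ onto the span of $\mathcal V$, which is the only component that changes. Write $y=Wu$, with $u$ supported on $\mathcal S$ and summing to zero. Put $d_i=(w_i-w_j)^\top y\ge0$ for $i\in\mathcal S$. From $\|y\|^2=\sum_i u_id_i$ we get $\|d\|\ge\sigma_{\min}\|y\|$, so
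$$(x-w_j)^\top y\ge h_{\min}\sigma_{\min}\|y\|.$$
The step can therefore increase $\|y\|$ only if $\|y\|\le D^2/(2h_{\min}\sigma_{\min})$. In that case the new norm is at most $2D\chi/h_{\min}$, which proves the claim.

**Step 2: stray steps.** The entries of $z(t)$ on $\mathcal S$ sum to $-m(t)$, so $\Lambda_t\le\|Y_t\|/\rho$. Let $b=\max_{1\le t\le T}\|Y_t\|/t$, attained at $t$.

Suppose that $n$ of the steps $\lfloor t/2\rfloor,\dots,t-1$ are stray. By (4), $n\le2\Lambda_t/t\le2b/\rho$. Each of them increases $\|Y\|^2$ by at most $t^2D^2$, because $(w_j-x)^\top Y\le0$. The other steps form at most $n+1$ consecutive sequences. Hence
$$b^2\le b^2/4+(4b/\rho+1)D^2Q.$$
If $b\ge\rho$, this gives $b\le7D^2Q/\rho$. The same bound is trivial if $b<\rho$.

It follows that $m(t)\le b/\rho\le14s\chi^2Q\le B$ for all $t\le T$, and (3) gives the support bound. Finally,
$$\|Wc^T-x\|=\frac{2\|Y_T\|}{T(T+1)}\le\frac{2B\sigma_{\min}}T.\qquad∎$$

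## Appendix B. Proof of Theorem 2

Put $L=\lfloor(s-4)/3\rfloor$, $s'=3L+4\le s$, $g=\lfloor\chi^{1/9}\rfloor$ and $\varepsilon=1/g$. Define amplitudes and periods by
$$A_k=g^{k+5},\qquad P_k=g^{L+8+12k}\qquad(k\ge0).$$
The hypotheses give $g\ge\chi^{1/10}$ and $L-11\ge s/5$, as well as
$$g\ge1000L^2,\qquad g^{L-11}\ge\chi^{s/50},\qquad 2P_{L+3}\le\chi^s.\tag{5}$$

### Step 1: The instance

Let $u,v,r_+,r_-$ and $o_k,p_k,q_k$ $(1\le k\le L)$ be an orthonormal basis of $\mathbb R^{s'}\subset\mathbb R^K$. Put $q_{L+1}=0$ and $f=g^7v-p_L$. Define vectors $\tilde w_j$ and weights as follows.

| Anchor | Vector $\tilde w_j$ | Weight in $h$ |
|---|---|---|
| two idle anchors | $\pm u$ | half of the remainder each |
| clock $i$, $1\le i\le L$ | $g^6o_i+g^5r_+/(4L)$ | $1/P_i$ |
| comparator $+$ | $g^5r_+-g^4q_1$ | $1/P_0$ |
| comparator $-$ | $g^5r_-+g^4q_1$ | $1/P_0+\sqrt2/P_{L+2}$ |
| stage $k^\pm$, $1\le k\le L$ | $\pm2g^2q_k+p_k-\varepsilon q_{k+1}$ | $\omega_k:=A_k/(g^9P_k)$ each |
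| spare $j$, $s'<j\le K$ | $f+e_j$ | $0$ |

The non-idle weights sum to at most $3/P_0$.

For a coefficient vector $z$, write $z_i$, $z_\pm$ and $z_k^\pm$ for its clock, comparator and stage entries. Let $m$ be the sum of its spare entries and $Z$ the sum of all its non-idle entries. Define the linear forms
$$\zeta=\frac1{4L}\sum_{i=1}^Lz_i,\qquad a_0=A_0(z_+-z_-),\qquad a_k=z_k^++z_k^-,$$
$$D_k=4g^4(z_k^+-z_k^-),\qquad U_k=D_k+a_k,\qquad V_k=D_k-a_k,\qquad F_k=2g\,a_{k-1}.$$
Here $F_k$ is the input of stage $k$. The forms $U_k$ and $V_k$ will track its recent maximum and minimum.

The vector $y=\sum_jz_j\tilde w_j$ has coordinates
$$\begin{gathered}o_i^\top y=g^6z_i,\qquad r_+^\top y=g^5(z_++\zeta),\qquad r_-^\top y=g^5z_-,\qquad v^\top y=g^7m,\\ q_k^\top y=\frac{D_k-F_k}{2g^2},\qquad p_k^\top y=a_k\ \ (k<L),\qquad p_L^\top y=a_L-m.\end{gathered}\tag{6}$$

Let $O$ be an orthogonal map that fixes $e_j$ for $j>s'$ and sends $-v$ to $(e_1+\dots+e_{s'})/\sqrt{s'}$. Set $w_j=O(\tilde w_j-f)$. Then $W=W_0\oplus I_{K-s'}$.

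For a non-spare anchor, $\|\tilde w_j+p_L\|\le2g^6$. Every entry of $W_0$ is therefore at least $g^7/\sqrt{s'}-2g^6>0$. Also $\sigma_{\max}\le2g^7\sqrt{s'}<g^8$.

To bound $\sigma_{\min}$, take any $z$ with zero spare entries and $\|Wz\|\le1$. The $v$-coordinate gives $|\sum_jz_j|\le g^{-7}$, so $\|y\|\le2$. Reading (6) gives, in turn,
$$|z_i|\le2g^{-6},\qquad |z_\pm|\le3g^{-5},\qquad |a_0|\le6,\qquad |a_k|\le2,\qquad |z_k^+-z_k^-|\le1.$$
All non-idle entries are thus at most $2$ in absolute value. The two idle entries have difference at most $2$ and sum at most $2s'$ in absolute value. So $\|z\|\le4s'<g$, and $\mathrm{cond}(W)<g^9\le\chi$.

### Step 2: Bounds that hold at all times

Fix an admissible schedule and a run, and evaluate all forms at $z=z(t)$. Since the entries of $z$ sum to zero, FW minimizes the *score* $\pi_j=\tilde w_j^\top y$. By (6),
$$\begin{aligned}
g^{-12}\pi_i&=z_i+\varepsilon^2(z_++\zeta)/(4L),\\
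g^{-10}\pi_+&=z_++\zeta-\varepsilon^6q_1^\top y,\qquad g^{-10}\pi_-=z_-+\varepsilon^6q_1^\top y,\\
\pi_{k^+}&=U_k-F_k+\xi_k,\qquad \pi_{k^-}=F_k-V_k+\xi_k,\\
\pi_j&=(g^{14}+1)m-a_L+z_j\qquad(j\text{ spare}),
\end{aligned}\tag{7}$$
where $\xi_k=-\varepsilon q_{k+1}^\top y$ for $k<L$ and $\xi_L=-m$.

Call a time *idle* if an idle anchor is selected. The idle anchors have equal weights. Apart from the factor $\beta_t$, the coordinate $u^\top y$ therefore changes only at idle times, by one unit against its sign (in either direction if it is zero). Hence $|u^\top y|\le1$, and the smaller idle score lies in $[-1,0]$. Consequently, a selected anchor has score at most $0$, and at idle times all scores are at least $-1$.

Let $I_0=[-2A_0,2A_0]$, and let $I_k=[-\varepsilon A_k,(4+2k\varepsilon)A_k]$ for $1\le k\le L$.

**Lemma 2.** *At all times, for $1\le i,k\le L$:*

1. *each of $z_i$, $z_-$, $z_++\zeta$ and $a_k/A_k$ is at least $-\varepsilon$;*
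2. *$z_i,z_+,z_-\le1+2\varepsilon$ and $m\le6\varepsilon^2A_L$;*
3. *$U_k\le2g\max I_{k-1}+\varepsilon A_k$ and $V_k\ge2g\min I_{k-1}-\varepsilon A_k$.*

*Proof.* We first derive consequences at any time when the three items hold. We have $-\varepsilon\le\zeta\le1/3$ and $z_+\ge-1/2$, so $a_0\in I_0$. Since $a_k=(U_k-V_k)/2\le g|I_{k-1}|+\varepsilon A_k$, also $a_k\in I_k$. Each $I_k$ contains zero and has length at most $5A_k$.

Next, $D_k=U_k-a_k=V_k+a_k$ lies within $2\varepsilon A_k$ of the interval $2gI_{k-1}$, which contains $F_k$. Therefore
$$|U_k|,|V_k|\le16A_k,\qquad |q_k^\top y|,\ |\xi_k|\le6\varepsilon^2A_k,\qquad |Z|\le7A_L.\tag{8}$$
Substituting into (7) gives two rules.

**(S)** Selecting clock $i$, comparator $+$ or comparator $-$ requires $z_i\le\varepsilon$, $z_++\zeta\le\varepsilon$ or $z_-\le\varepsilon$, respectively. Selecting $k^+$ requires $U_k\le F_k+6\varepsilon^2A_k$, and selecting $k^-$ requires $V_k\ge F_k-6\varepsilon^2A_k$. Selecting a spare anchor requires $m\le5A_L/g^{14}$.

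**(I)** At an idle time, $U_k\ge F_k-7\varepsilon^2A_k$ and $V_k\le F_k+7\varepsilon^2A_k$. Every form in item 1 is then at least $-7\varepsilon^2$. Since $z_j\le m$ for spare $j$, also $m\ge(a_L-1)/(g^{14}+2)$.

We now use induction on $t$, together with the extra assertion that $\hat\psi:=\psi+4Z/P_0\ge-8\varepsilon^2$ for each form $\psi$ in item 1. All assertions hold at $z=0$, and multiplication by $\beta_t\in(0,1]$ preserves them. It remains to consider the addition of $e_{j_t}-h$.

Each of $z_i$, $z_\pm$ and $m$ can increase only when a corresponding anchor is selected, and then by at most $1$. Likewise, $U_k$ increases only when $k^+$ is selected, and $V_k$ decreases only when $k^-$ is selected. These changes are at most $5g^4\le5\varepsilon^2A_k$. Rule (S) now gives items 2 and 3.

Each $\psi$ has nonnegative coefficients and satisfies $\psi(h)\le2/P_0$. A non-idle step adds at least $1/2$ to $Z$, so it does not decrease $\hat\psi$. After an idle step, rule (I) and (8) give
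$$\hat\psi\ge-7\varepsilon^2-28\varepsilon^3-4/P_0\ge-8\varepsilon^2.$$
In both cases the new value of $Z$ is at most $7A_L+1$. Thus $\psi\ge-9\varepsilon^2\ge-\varepsilon$. ∎

In particular, (8), (S) and (I) hold at all times.

### Step 3: The clocks and the comparator

From now on, all times are at least $t_0$, where $\alpha_{t_0}\le\chi^{-s}$. By (2) and (5), every linear form $\psi$ satisfies
$$\psi(z(t+1))=\psi(z(t))+\psi(e_{j_t})-\psi(h)-\kappa_t\,\psi(z(t+1)),\tag{9}$$
where $\kappa_t=1/\beta_t-1\in[0,1/P_{L+3}]$. We call $\psi(e_{j_t})$ the *jump* and the last two terms the *drift*.

Each non-idle step increases $Z$ by at least $1/2$. By (8), every interval of length $gA_L=\varepsilon^2P_0$ contains an idle time.

*Clocks.* Clock $i$ is *low* if $z_i\le3\varepsilon$ and *high* if $z_i\ge1/2$. Its downward drift per step lies between $1/(2P_i)$ and $2/P_i$. By Lemma 2, it is selected at least once in any $3P_i$ steps. At a selection, $|z_i|\le\varepsilon$. The clock is therefore low for the preceding $\varepsilon P_i$ steps and high for the following $\varepsilon P_i+1$ steps. This gives:

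**(C)** Every interval of length $4P_i$ contains a low stretch and a high stretch of clock $i$, each of length $\varepsilon P_i$.

Put $\theta=1/(20L)\ge50\varepsilon$. Call a time *open* if $\zeta\le\varepsilon$ and *closed* if $\zeta\ge2\theta$. If all clocks are low, the time is open. If some clock is high, then $\zeta\ge(1/2-L\varepsilon)/(4L)\ge2\theta$, so the time is closed.

*Comparator.* Let $\varphi$ be $z_+-z_-$ minus the difference between the numbers of past selections of $+$ and $-$. By (9), $\varphi$ increases at each step by an amount in $[1/P_{L+2},2/P_{L+2}]$. Every interval of length $2P_{L+2}$ therefore contains an interval of length $P_{L+1}$ on which $\varphi+\theta$ is within $\varepsilon$ of a fixed integer. Call such an interval a *session*. During a session,
$$|a_0/A_0-(\nu-\theta)|\le\varepsilon,\tag{10}$$
where the integer $\nu$ increases by one when $+$ is selected, decreases by one when $-$ is selected, and is otherwise constant.

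Say that a time has *type $+$* if $z_++\zeta\le2\varepsilon$, and *type $-$* if $z_-\le2\varepsilon$. By (S), each selection of a comparator anchor occurs at a time of its type.

Both $z_\pm$ lie in $[-1/2,3/2]$ and drift down by at least $1/(2P_0)$ per step. Each comparator anchor is thus selected in any $5P_0$ steps. An idle time occurs at most $\varepsilon^2P_0$ steps before the selection, and the forms $z_++\zeta$ and $z_-$ fall by at most $3/P_0$ per step. Hence every interval of length $6P_0$ contains an idle time of each type.

By Lemma 2 and (10), type $+$ implies $\nu\le\theta-\zeta+4\varepsilon$, and type $-$ implies $\nu\ge\theta-\zeta-4\varepsilon$. Since $\nu$ is an integer, during a session
$$\begin{aligned}\text{closed and type }+&\ \Longrightarrow\ \nu\le-1,\\ \text{closed and type }-&\ \Longrightarrow\ \nu\ge0,\\ \text{open and type }-&\ \Longrightarrow\ \nu\ge1.\end{aligned}\tag{11}$$
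On an interval of closed times in a session, $\nu$ therefore visits $\{-1,0\}$ within $6P_0$ steps. By (11), it stays there for the rest of the interval.

### Step 4: One stage

Let $\tau_k=g^{10}P_k$.

**Lemma 3.** *Let $1\le k\le L$, $r\ge0$ and $t-\tau_k\ge t_0$.*

*(i) If $a_{k-1}$ stays in an interval of length $rA_{k-1}$ during $[t-\tau_k,t]$, then $a_k(t)\le(r+\varepsilon)A_k$.*

*(ii) Suppose that every subinterval of $[t-g^7P_k,t]$ of length $gP_k$ contains two idle times at which the values of $a_{k-1}$ differ by at least $rA_{k-1}$. Then $a_k(t)\ge(r-\varepsilon)A_k$.*

*Proof.* By (8) and (9), each of $U_k$, $-V_k$ and $a_k$ drifts down by between $\omega_k$ and $3\omega_k$ per step.

(i) Since $\omega_k\tau_k=gA_k>32A_k$, the bound (8) forces a selection of $k^+$ in the window. After the last one, rule (S) gives $U_k\le\max F_k+\varepsilon A_k$, with the maximum taken over the window. From then until $t$, $U_k$ does not increase. Similarly, $V_k(t)\ge\min F_k-\varepsilon A_k$. The claim follows from $a_k=(U_k-V_k)/2$ and $\max F_k-\min F_k\le2rA_k$.

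(ii) The total drift of each form over this window is at most $3\varepsilon^2A_k$. A selection of $k^\pm$ makes $a_k$ jump by $1$, and $a_k$ stays in $I_k$. There are thus at most $6A_k$ such selections.

Split the window into $g^6$ blocks of length $gP_k$. Some block contains at most $6A_k/g^6$ of the selections. Each moves $V_k$ by at most $5g^4$, so $V_k$ varies by at most $33\varepsilon^2A_k$ on this block.

Choose idle times $t_1,t_2$ in the block with $F_k(t_1)-F_k(t_2)\ge2rA_k$. By rule (I),
$$2a_k(t_1)\ge U_k(t_1)-V_k(t_2)-33\varepsilon^2A_k\ge(2r-47\varepsilon^2)A_k.$$
Finally, $a_k(t)\ge a_k(t_1)-3\varepsilon^2A_k\ge(r-\varepsilon)A_k$. ∎

### Step 5: The chain of stages

Put $b_1=1+3\varepsilon$, and $b_k=(6k-5)\varepsilon$ for $k\ge2$.

**Lemma 4.** *For $1\le k\le L$, the following statements hold whenever the indicated window lies in a session.*

*(Off) If all times in $[t-2\tau_k,t]$ are closed, then $b_k-6k\varepsilon\le a_k(t)/A_k\le b_k$.*

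*(On) If clocks $k+1,\dots,L$ are low throughout $[t-\tau_k,t]$, then $a_k(t)/A_k\ge b_k+1-6k^2\varepsilon$.*

*Proof.* We use induction on $k$.

*Case $k=1$, (Off).* By Step 3, $\nu\in\{-1,0\}$ on $[t-\tau_1,t]$, and both values occur at idle times in every subinterval of length $6P_0$. By (10), Lemma 3(i) applies with $r=1+2\varepsilon$, and Lemma 3(ii) applies with $r=1-2\varepsilon$. Hence $|a_1(t)/A_1-1|\le3\varepsilon$.

*Case $k=1$, (On).* By (C), every subinterval of length $gP_1$ contains a stretch of open times and a stretch of closed times, each longer than $6P_0$. By (11), it contains an idle time with $\nu\ge1$ and one with $\nu\le-1$. Lemma 3(ii) gives $a_1(t)/A_1\ge2-3\varepsilon=b_1+1-6\varepsilon$.

*Case $k\ge2$, (Off).* The statement (Off) for $k-1$ applies at every time in $[t-\tau_k,t]$. Lemma 3(i) gives $a_k(t)/A_k\le6(k-1)\varepsilon+\varepsilon=b_k$. Lemma 2 gives $a_k(t)/A_k\ge-\varepsilon\ge b_k-6k\varepsilon$.

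*Case $k\ge2$, (On).* Every subinterval of length $gP_k$ contains a low stretch and a high stretch of clock $k$, each of length $\varepsilon P_k=g\tau_{k-1}$. In each stretch, choose an idle time at least $2\tau_{k-1}$ steps after its start.

The statement (On) for $k-1$ applies in the low stretch, and (Off) for $k-1$ applies in the high stretch. The two values of $a_{k-1}/A_{k-1}$ therefore differ by at least $1-6(k-1)^2\varepsilon$. Lemma 3(ii) gives
$$a_k(t)/A_k\ge1-6(k-1)^2\varepsilon-\varepsilon\ge b_k+1-6k^2\varepsilon.\qquad∎$$

### Step 6: Counting anchors

For $k=L$, the condition on the clocks in (On) is empty. By (5), every session thus contains an idle time with $a_L\ge A_L/2$. At that time, rule (I) gives $m\ge g^{L-9}/4$.

Every interval of length $2P_{L+2}$ contains a session. By (9), $m$ loses less than half of its value over such an interval. Hence
$$m(t)\ge g^{L-10}\ge2\chi^{s/50}\qquad\text{for all }t\ge t_0+\chi^s.\tag{12}$$

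By (7), an unused spare anchor has a strictly smaller score than a used one. Every stray step therefore selects a new anchor until all $K-s'$ spare anchors have been used. It follows that
$$|\mathrm{supp}(c^T)|\ge\min\{K-s,\ n(T)\}.$$

Part (a) follows from $n(T)\ge m(T)$ and (12). For part (b), take $t_0=\lceil2\chi^s\rceil$. Then (12) holds for all $t\ge4\chi^s$. For $T\ge\chi^{3s}$, identity (3) gives
$$n(T)\ge2\chi^{s/50}\ln\frac{T}{5\chi^s}\ge\chi^{s/50}\ln T.\qquad∎$$

## Appendix C. Proof of Corollary 1

Let $s$ be the least integer with $s^{3s/5}\ge K$, and put $\chi=s^{30}$ and $T=K^{51}$. Then $s=O(\log K/\log\log K)$. For large $K$,
$$100\le s\le\ln K,\qquad \chi^{s/50}\ge K,\qquad 4\chi^s\le T.$$
Take $(W,h)$ from Appendix B and set $H=[I_K,h,\dots,h]$. By Theorem 2(a), every run for $(W,h)$ with the standard schedule uses at least $K-s$ anchors by time $T$.

*Removing ties.* Up to time $T$, only finitely many iterates $c$ are possible, and all are rational. Since $h$ has an irrational entry, $c\ne h$. For each such $c$ and each $i\ne j$, the expression
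$$(e_i-e_j)^\top W^\top W(c-h)$$
is a nonzero polynomial in the entries of $W$.

Choose $W'\ge0$ at which none of these polynomials vanishes. Take it close enough to $W$ that $\mathrm{cond}(W')<\chi$ and that every polynomial which is nonzero at $W$ keeps its sign.

On $X=W'H$, the non-anchor columns meet no ties up to time $T$. Each anchor they select is also a minimizer for $W$, so their selections begin a run for $(W,h)$. These $N-K$ columns therefore contain at least $(K-s)(N-K)$ nonzeros.

*Residual.* The entries of $c^t$ are multiples of $2/(t(t+1))$. Apply the bound $|\sqrt2-p/q|\ge1/(4q^2)$ to the coordinate of comparator $-$. This gives $\|c^t-h\|\ge1/(4t^4P_{L+2})=K^{-O(1)}$ for $1\le t\le T$. Multiplying by $\sigma_{\min}\ge\sigma_{\max}/\chi$ proves the residual bound.

*Stability.* In each of these finitely many steps, the selected anchor has a strictly smaller gradient entry than every other data column. Sufficiently small noise, and an added vector with entries in $[0,\lambda]$ for sufficiently small $\lambda$, leave all these selections unchanged. ∎
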